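# SEPARABLE CONVEX PROGRAMMING WITH LARGE BLOCKS: THE NUMBER OF ROUNDS NEEDED FOR COORDINATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The average of $N$ convex 1-Lipschitz functions, each of its own block of $d$ variables, is to be minimized within $\varepsilon$ over a known compact convex subset of a product of unit balls. In one round each function supplies one value and one subgradient, and computation between rounds is free. It is shown that, up to a power of $\log(d/\varepsilon)$,
$$\min\{\varepsilon^{-2},\ \sqrt d/\varepsilon,\ d/\sqrt\varepsilon\}$$
rounds suffice for every $N$ and every coupling set. When $d$ exceeds a constant multiple of $\log^2(d/\varepsilon)$, deterministic methods need this many rounds in the worst case, up to one logarithmic factor. With $N\le c\sqrt d/\log d$ blocks coupled in a chain, they need order $Nd$ rounds at accuracy of order $1/(N\sqrt d)$, nearly as many as when separability is ignored. For randomized methods, under the same restriction on $d$, the complexity is determined to within $d^{1/4}$ and logarithmic factors.

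**1. Introduction.** In the duality model of Peterson [15], as developed by McLinden [11], each function acts on its own block of variables, and one convex cone carries all the dependence between blocks. The dual can then be formed one block at a time. The practical promise is that the program can also be solved in this way, by a coordinator who knows the coupling and questions the blocks. Duality theory describes how this exchange should end, but not how long it takes. That is the question studied here.

For a single block the answer is due to Nemirovski and Yudin [13]. Up to a logarithm, accuracy $\varepsilon$ costs $\min\{\varepsilon^{-2},d\}$ subgradients. For $N$ blocks questioned simultaneously, the subgradient method still takes $O(\varepsilon^{-2})$ rounds. Splitting methods such as [4] take $O(1/\varepsilon)$ proximal steps, each a $d$-dimensional convex program, and hence about $d/\varepsilon$ rounds. The center of gravity method ignores separability and takes $O(Nd\log(1/\varepsilon))$ rounds. For coupling by linear equations, Dong, Jiang, Lee, Padmanabhan and Ye [6] showed that about $Nd$ calls to *individual* blocks suffice. Their calls are sequential, and one might hope to pack them into about $d$ rounds.

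We show that in our model this cannot be done, and we find the correct count for deterministic methods when the blocks are large. Logarithms aside, the best error that can be guaranteed after $T$ rounds, uniformly in $N$ and the coupling, is
$$T^{-1/2}\ \ (T\le d),\qquad \sqrt d/T\ \ (d\le T\le d^{3/2}),\qquad d^2/T^2\ \ (T\ge d^{3/2}).$$
The upper bounds hold for every $d$, with no smoothness or strong convexity. The lower bounds require $d\ge C\log^2(d/\varepsilon)$. To our knowledge, both bounds are new in the last two ranges.

Our methods are cutting-plane methods [8] applied to a smoothed dual problem. Their basic estimate adapts the relation between the Steiner point and mean width used by Bubeck, Klartag, Lee, Li and Sellke [3]. The choice of ellipsoids by maximizing a determinant goes back to Lewis [10].

Earlier lower bounds for parallel minimization [12], [5], [2] concern one function in high dimension. Those of Klein and Young [9] concern Dantzig-Wolfe methods with one linear optimization oracle. We borrow the idea of splitting a chain of inequalities among several functions from [1], the idea of a concealing "wall" from [2], and a set system from [14].

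The results are stated in §2, and §3 contains the technical facts behind both methods. The bound $\sqrt d/\varepsilon$ is proved in §4 and the bound $d/\sqrt\varepsilon$ in §5. The lower bounds occupy §§6 and 7, which can be read independently of §§3–5. For convex analysis we refer to [16].

**2. Notation and statement of results.** We write $|\cdot|$ for the Euclidean norm and $\operatorname{Av}$ for the average over $i=1,\dots,N$. The letters $c,C$ and the symbol $O$ refer to positive absolute constants. Throughout, $0<\varepsilon\le1/10$ and $\Lambda=\log(d/\varepsilon)$.

Let $f_1,\dots,f_N$ be convex and 1-Lipschitz on $R^d$. Let $P\subset(R^d)^N$ be nonempty, compact and convex, with $|x_i|\le1$ for all $x\in P$ and all $i$. The problem is
$$F_*=\min\{F(x)\mid x\in P\},\qquad F(x)=\operatorname{Av}f_i(x_i).\tag{P}$$

A *method* knows $P$. In each *round* it chooses one point of $R^d$ for each $i$, and receives the value and some subgradient of $f_i$ there. Its other computations are unrestricted. It must end with a point $x\in P$ satisfying $F(x)\le F_*+\varepsilon$, whichever subgradients it received.

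Let $T_{\rm det}(d,\varepsilon)$ be the least $T$ such that, for every $N$ and $P$, some deterministic method does this in $T$ rounds for all admissible $f_i$. Define $T_{\rm ran}(d,\varepsilon)$ likewise for randomized methods with success probability at least $2/3$.

THEOREM. (a) *For all $d\ge1$,*
$$T_{\rm ran}(d,\varepsilon)\le T_{\rm det}(d,\varepsilon)\le C\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt d}{\varepsilon}\Lambda^{3/2},\ \frac d{\sqrt\varepsilon}\Lambda^3\Big\}.$$

(b) *If $d\ge C\Lambda^2$, then*
$$T_{\rm det}(d,\varepsilon)\ge c\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt d}{\varepsilon},\ \frac d{\Lambda\sqrt\varepsilon}\Big\}.$$

(c) *If $d\ge C\Lambda^2$, then*
$$T_{\rm ran}(d,\varepsilon)\ge c\min\Big\{\frac1{\varepsilon^2},\ \frac{d^{3/4}}{\Lambda\sqrt\varepsilon}\Big\}.$$

Two known facts enter the proof. First, $F$ is $N^{-1/2}$-Lipschitz and $P$ has radius at most $N^{1/2}$, so the projected subgradient method takes $O(\varepsilon^{-2})$ rounds [13]. Second, already for $N=1$ and $P$ the unit ball, every method, even a randomized one, needs
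$$c\min\{\varepsilon^{-2},d\}\tag{2.1}$$
rounds [13], [7].

**3. The support function of an epigraph: smoothing and cutting.** After one round we may assume $f_i(0)=0$. Fix a block and drop its index. Put $D=d+1$, let $B$ be the unit ball of $R^D$, and for $p=(x,t)\in R^D$ put
$$V(p)=f(x)-t\le\sqrt2\,|p|.$$

A *cut* is an affine function $\ell\le V$. Its gradient, always denoted by $q$, has the form $(g,-1)$ with $|g|\le1$, so $1\le|q|\le\sqrt2$. A query at $x$ provides a cut with $\ell(p)=V(p)$.

An *outer model* is a compact convex set $O$ with $2B\cap\operatorname{epi}f\subset O\subset2B$. We start with $O=2B$. To *add* a cut is to intersect $O$ with $\{\ell\le0\}$.

Let $h_O$ be the support function of $O$. For $y\in R^d$ and a centered Gaussian vector $\xi$ in $R^D$ with covariance $\Sigma$, define
$$\Phi(O,y,\Sigma)=E\,h_O\big((y,-1)+\xi\big).$$
For the whole epigraph, the support function at $(y,-\eta)$ is the term $(f^*\eta)(y)$ of the symmetrized dual [11, Proposition 1]. Thus $\Phi$ models that term with both $y$ and $\eta$ perturbed.

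The function $\Phi$ is nondecreasing in $O$ and, by Jensen's inequality, in $\Sigma$. Since $h_O$ is 2-Lipschitz,
$$\Phi(O,y,\Sigma+\delta^2I)\le\Phi(O,y,\Sigma)+2\delta\sqrt D.\tag{3.1}$$
If $\Sigma\succ0$, the maximizer $p=\nabla h_O((y,-1)+\xi)\in O$ is almost surely unique. We write
$$\bar p=(\bar x,\bar t)=Ep,\qquad\|q\|_\Sigma=|\Sigma^{-1/2}q|.$$
Then $\bar x$ is the gradient of $\Phi$ in $y$.

Fix a tolerance $0<\rho<1$ and put $\lambda=1+\sqrt{2\log(3/\rho)}$. The first lemma shows that a violated cut lowers $\Phi$ by an amount *linear* in the violation.

LEMMA 1. *Let $\Sigma\succ0$, let $O'\subset O$ be outer models, and put $\Delta=\Phi(O,y,\Sigma)-\Phi(O',y,\Sigma)$. Let $p$ be the maximizer for $O$. If a cut $\ell$ is nonpositive on $O'$, then*
$$\ell(\bar p)\le\lambda\|q\|_\Sigma\,\Delta+\rho.\tag{3.2}$$
*Moreover, for any standard normal variable $\zeta$ on the same probability space,*
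$$\ell\big(\bar p+\lambda^{-1}E[\zeta p]\big)\le2\lambda\|q\|_\Sigma\,\Delta+3\rho.\tag{3.3}$$

PROOF. We may assume $O'=O\cap\{\ell\le0\}$, since this can only decrease $\Delta$. Put $g=h_O-h_{O'}\ge0$. Consider a point where the two support functions have gradients $p$ and $p'$. If $\ell(p)\le0$, then $p'=p$. Otherwise $\langle q,p-p'\rangle\ge\ell(p)$. Hence
$$\langle q,\nabla g\rangle\ge\ell(p)_+\quad\text{almost everywhere.}$$

Put $\nu=\|q\|_\Sigma$ and $Z=\langle\Sigma^{-1}q,\xi\rangle/\nu$. Then $Z$ is standard normal and independent of $\xi'=\xi-Zq/\nu$. For almost every $\xi'$, the function
$$\varphi(z)=g\big((y,-1)+\xi'+zq/\nu\big)$$
is nonnegative and Lipschitz, and $\nu\varphi'\ge\ell(p)_+$ almost everywhere. The normal density at $z$ is at most $(1+z_+)\Pr(Z>z)$. Therefore, given $\xi'$,
$$E\varphi(Z)\ge\int\varphi'(z)\Pr(Z>z)\,dz\ge\lambda^{-1}E[\varphi'(Z);\,Z\le\lambda-1].$$
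Also $\ell(p)\le3$ and $3\Pr(Z>\lambda-1)\le\rho$. Averaging over $\xi'$ gives
$$E\,\ell(p)_+\le\lambda\nu\Delta+\rho,$$
which implies (3.2).

Let $\psi=\zeta/\lambda$ when $|\zeta|\le\lambda$, and $\psi=0$ otherwise. Since $E\psi=0$ and $|\psi|\le1$,
$$\ell(\bar p+E[\psi p])=E[(1+\psi)\ell(p)]\le2E\,\ell(p)_+.$$
Replacing $\psi$ by $\zeta/\lambda$ changes the left side by at most $2\sqrt2\,E[|\zeta|;|\zeta|>\lambda]\le3e^{-\lambda^2/2}\le\rho$. This proves (3.3). ∎

The coupling enters only through the concave function
$$s(y)=\min_{x\in P}\operatorname{Av}\langle x_i,y_i\rangle.$$

LEMMA 2. *Let $O_i$ be outer models and $\Sigma_i\succ0$. The function*
$$\Psi(y)=\operatorname{Av}\Phi(O_i,y_i,\Sigma_i)-s(y)$$
*satisfies $\Psi(y)\ge-F_*$ and $\Psi(y)\ge(\sqrt2-1)\operatorname{Av}|y_i|-\sqrt2$. It therefore has a minimizer. At any minimizer, $\bar x\in P$ and*
$$\operatorname{Av}\bar t_i+\Psi(y)=\operatorname{Av}E\langle\xi_i,p_i\rangle.\tag{3.4}$$

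PROOF. The set $O_i$ contains $(x,f_i(x))$ whenever $|x|\le\sqrt2$. For such $x$ we get $\Phi(O_i,y_i,\Sigma_i)\ge\langle x,y_i\rangle-f_i(x)$. Inserting a solution of (P) gives the first inequality. Inserting vectors of length $\sqrt2$ along the $y_i$ gives the second.

At a minimizer, $\bar x/N$ is a supergradient of $s$ at $y$. This means that $\bar x\in P$ and $s(y)=\operatorname{Av}\langle\bar x_i,y_i\rangle$. Finally,
$$\Phi(O_i,y_i,\Sigma_i)=\langle\bar x_i,y_i\rangle-\bar t_i+E\langle\xi_i,p_i\rangle.\qquad∎$$

The next two lemmas are needed only in §5.

LEMMA 3. *Given matrices $0\prec R_k\preceq I$, $k=1,\dots,M$, there is a matrix $0\prec S\preceq I$ with the following properties.*

(i) *For each $q\in R^D$, $\|q\|_{R_k}\ge\frac12\|q\|_S$ for at least $M/2$ indices $k$.*

(ii) *For all $O$ and $y_1,\dots,y_M$,*
$$\Phi\Big(O,\frac1M\sum y_k,S\Big)\le\frac1M\sum\Phi(O,y_k,R_k).$$

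PROOF. Among matrices $U_k$ of operator norm at most one, maximize the determinant of $Q=M^{-1}\sum R_k^{1/2}U_k$. The maximum is positive. By the first-order condition, $U_k$ maximizes $\operatorname{tr}(Q^{-1}R_k^{1/2}U)$ over $\|U\|\le1$. By polar decomposition, $U_k$ is orthogonal and $X_k=Q^{-1}R_k^{1/2}U_k$ is symmetric positive definite. The $X_k$ have mean $I$, and $R_k=QX_k^2Q^{\mathsf T}$.

Take $S=QQ^{\mathsf T}$. Realize all the Gaussian vectors in (ii) from one standard Gaussian $G$, as $QG$ and $R_k^{1/2}U_kG$. Then (ii) is the convexity of $h_O$.

For (i), put $z=Q^{-1}q$, so that $\|q\|_S=|z|$ and $\|q\|_{R_k}=|X_k^{-1}z|$. At least half of the indices satisfy $\langle z,X_kz\rangle\le2|z|^2$. For these,
$$|z|^4\le\langle z,X_kz\rangle\langle z,X_k^{-1}z\rangle\le2|z|^3|X_k^{-1}z|.\qquad∎$$

LEMMA 4. *Let $0<\mu<1$ and $M\ge6D\log_2(4/\mu)$. Symmetric matrices $A_1,\dots,A_M$ of norm at most $2$ are presented one at a time. There is a deterministic rule choosing a unit vector $u_k$ from $A_1,\dots,A_k$ such that every $q$ with $|q|\le\sqrt2$ satisfies*
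$$|\langle q,A_ku_k\rangle|\ge\frac{|A_kq|}{20\sqrt D}-3\mu$$
*for at least $3M/4$ indices $k$.*

PROOF. Take a $\mu$-net of $\sqrt2B$ with at most $(4/\mu)^D$ points, each of initial weight one. Say that $u$ *misses* $q$ at step $k$ if
$$|\langle A_kq,u\rangle|<|A_kq|/(20\sqrt D).$$
A uniformly random unit vector misses a given $q$ with probability at most $1/20$. So we can choose $u_k$ to miss at most $1/20$ of the weight. Then double the weights of the missed points.

The total weight grows by a factor of at most $1.05$ per step. Each net point is therefore missed at most $D\log_2(4/\mu)+0.08M\le M/4$ times. Passing from $q$ to a nearest net point costs less than $3\mu$. ∎

**4. A method with fixed smoothing.** The second bound in part (a) needs only Lemmas 1 and 2.

PROPOSITION 1. $T_{\rm det}(d,\varepsilon)=O\big(\sqrt d\,\varepsilon^{-1}\log^{3/2}(1/\varepsilon)\big)$.

PROOF. Take $\rho=\varepsilon/4$, $\delta=\varepsilon/(8\sqrt D)$ and $\Sigma_i=\delta^2I$. In round $k$, minimize $\Psi$, query each $f_i$ at the resulting $\bar x_i$, and add the cuts. At the end, return the best point queried. It lies in $P$ by Lemma 2.

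Let $W_k=F_*+\min\Psi\ge0$ in round $k$. Taking $y=0$ shows that $W_1\le4$. Since the old minimizer remains available after the cuts are added, $\operatorname{Av}\Delta_i\le W_k-W_{k+1}$. Put $\alpha=\sqrt2\lambda/\delta$. By (3.4) and (3.2),
$$W_k+F(\bar x)-F_*=\operatorname{Av}\big(V_i(\bar p_i)+E\langle\xi_i,p_i\rangle\big)\le\alpha(W_k-W_{k+1})+\varepsilon/2.$$
As long as $F(\bar x)-F_*>\varepsilon$, it follows that
$$W_{k+1}+\varepsilon/2\le(1-1/\alpha)(W_k+\varepsilon/2).$$
This can continue for at most $\alpha\log(9/\varepsilon)$ rounds. ∎

**5. A method with adaptive smoothing.** In §4 every violation was paid for in the objective. We now keep a point inside each epigraph and remove violations by mixing with it. This fails only in blocks which have lowered the dual function a great deal. Those blocks revert to the smoothing of §4. Roughly, after $T$ rounds they form a fraction $d^{3/2}/T$ of all blocks, and each has error $\sqrt d/T$. The product is $d^2/T^2$.

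A *certificate of depth $r>0$* consists of outer models $O_i$, points $a_i=(x_i,t_i)$ with $x\in P$, vectors $Y_i\in R^d$ and matrices $0\prec S_i\preceq I$, such that
$$\ell(a_i)\le-r\|q\|_{S_i}\quad\text{for every cut $\ell$ of block $i$.}\tag{5.1}$$
This refers to all cuts, whether or not they have been observed. It implies $V_i(a_i)\le-r$. The *gap* of the certificate is
$$\Gamma=\big[\operatorname{Av}t_i-F_*\big]+\big[F_*+\operatorname{Av}\Phi(O_i,Y_i,S_i)-s(Y)\big].\tag{5.2}$$
Both brackets are nonnegative, and $F(x)-F_*\le\Gamma$.

Let $\mu_*\le1/8$ be the largest power of $1/2$ with $5\mu_*D\log(1/\mu_*)\le\varepsilon$. Put $L=\log(1/\mu_*)$ and $\kappa=1/100$. Then
$$\max\{2,\log D\}\le L=O(\Lambda),\qquad 1/\mu_*=O(DL/\varepsilon).$$
For $\mu_*\le\mu\le1/4$ define
$$r=\frac{\mu}{200\lambda\sqrt D},\qquad b=\Big(\frac r{\sqrt D}\Big)^{1/2},\qquad\beta=b\sqrt D=\frac rb,$$
$$M=\Big\lceil\frac{10^8\lambda}b+15DL\Big\rceil,\qquad\Theta=\frac{\kappa^2rM}{4\lambda}\ge2500\beta.$$
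Take $\rho$ to be a small absolute multiple of $\mu_*^2/D$, so that $\rho\le\kappa r/6$ for all these $\mu$. Then $\lambda=O(\sqrt L)$. Note that $M$ satisfies the hypothesis of Lemma 4.

PROPOSITION 2. *Let $\mu_*\le\mu\le1/4$. From a certificate of depth $r$ and gap $\Gamma$, a deterministic method obtains in $O(ML)$ rounds a certificate of depth $r$ and gap at most $\Gamma/10+4\mu DL$.*

PROOF. The method makes $M$ steps, indexed by $k$. Each block is *ordinary* at first and may later become *flagged*, permanently. We omit the block index where possible.

*The master problem.* Give each block the covariance
$$\Sigma=\kappa^2S+R\ \ \text{(ordinary)},\qquad\Sigma=\kappa^2S+b^2I+R\ \ \text{(flagged)},$$
where $R\succ0$ is a variable. Correspondingly, write
$$\xi=\kappa S^{1/2}G'+bG''+R^{1/2}G$$
with independent standard Gaussians, omitting $bG''$ in ordinary blocks. At step $k$, minimize over $y$ and all the $R_i$ the function
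$$\Psi(y)+\frac\mu2\operatorname{Av}\big(\operatorname{tr}R_i-\log\det R_i\big).\tag{5.3}$$
The added term is nonnegative and tends to infinity when some $R_i$ becomes singular or unbounded. So a minimizer exists by Lemma 2. Let $W_k\ge0$ be the minimum plus $F_*$. Testing $y=Y$, $R_i=\mu^2I$ and using (3.1) gives
$$W_1\le\Gamma+4\mu DL.\tag{5.4}$$

Let $H\succeq0$ be the Hessian of $w\mapsto Eh_O(w+\xi)$ at $w=(y,-1)$. By the heat equation, the derivative of $\Phi$ in $\Sigma$ is $H/2$. Stationarity in $R$ gives $H=\mu(R^{-1}-I)$, and hence $R\preceq I$. Gaussian integration by parts now yields
$$A:=E[pG^{\mathsf T}]=HR^{1/2}=\mu(R^{-1/2}-R^{1/2}).$$
Thus $A$ is symmetric, $\|A\|\le2$ because $|p|\le2$, and
$$|Aq|\ge\mu\|q\|_R-\mu|q|,\qquad E\langle R^{1/2}G,p\rangle=\mu\operatorname{tr}(I-R)\le\mu D.\tag{5.5}$$

*The queries.* A flagged block is queried at $\bar x$. In an ordinary block, choose $u_k$ by Lemma 4. For each of the two points $z=\bar p\pm\lambda^{-1}Au_k$, evaluate $V$ at
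$$\frac{z+va}{1+v},\qquad v=\kappa,\,2\kappa,\,4\kappa,\dots,$$
until the value is nonpositive. Since $V(z)\le6$ and $V(a)\le-r$, this takes $O(L)$ rounds.

Add all the cuts obtained. Let $\Delta_k$ be the resulting decrease of the block's $\Phi$, at the current $y$ and $\Sigma$. An ordinary block becomes flagged after step $k$ if $\Delta_1+\dots+\Delta_k>\Theta$.

*Violations in an ordinary block.* Suppose a search stops at $v>\kappa$. The cut found at $v/2$ satisfies $\ell(z)+(v/2)\ell(a)>0$. By (5.1), (3.3) and $\Sigma\succeq\kappa^2S$,
$$\frac v2\,r\|q\|_S\le\ell(z)\le\frac{2\lambda}\kappa\|q\|_S\Delta_k+3\rho.$$
Now $\|q\|_S\ge1$ and $6\rho\le\kappa r$. So in all cases the search stops at a value no greater than
$$v_k=\kappa+\frac{4\lambda\Delta_k}{\kappa r}.$$
Every cut is nonpositive at the stopping point and negative at $a$. Using both choices of $z$, we obtain
$$\ell(\bar p_k)+v_k\ell(a)\le-\lambda^{-1}|\langle q,A_ku_k\rangle|\quad\text{for every cut }\ell.\tag{5.6}$$
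By the definition of $\Theta$,
$$\Delta_1+\dots+\Delta_k\le\Theta\quad\text{implies}\quad v_1+\dots+v_k\le2\kappa M.\tag{5.7}$$

*The number of flagged blocks.* Let $\Delta^+=\sum_k\Delta_k$ in each block, and let $\pi$ be the fraction of blocks flagged at the end. Adding cuts lowers the minimum of (5.3) by at least $\operatorname{Av}\Delta_k$. Flagging a block raises its $\Phi$ by at most $2\beta$, by (3.1). Hence
$$\operatorname{Av}\Delta^+\le W_1+2\pi\beta,\qquad W_k\le W_1+2\pi\beta.$$
On the other hand, $2500\,\pi\beta\le\pi\Theta\le\operatorname{Av}\Delta^+$. It follows that
$$\operatorname{Av}\Delta^+\le2W_1,\qquad\pi\beta\le W_1/1000,\qquad W_k\le2W_1.\tag{5.8}$$

*The new certificate.* Keep the final outer models and set
$$Y'=\frac1M\sum_ky_k,\qquad\tilde a=\frac{\sum_k\bar p_k+2\kappa Ma}{(1+2\kappa)M},\qquad a'=\tilde a+(0,\omega),$$
where the vertical shift $\omega$ is specified below. The $x$-components form a point of $P$, by Lemma 2 and convexity.

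In a block that was never flagged, obtain $S'$ from $R_1,\dots,R_M$ by Lemma 3, and take $\omega=\mu$. For a given cut, at least $M/4$ indices satisfy the conclusions of both Lemma 3(i) and Lemma 4. At these indices, (5.5) gives
$$|\langle q,A_ku_k\rangle|\ge\frac{\mu\|q\|_{S'}}{40\sqrt D}-4\mu.$$
Sum (5.6) over $k$ and use (5.7). The result is
$$\ell(\tilde a)\le-\frac{1}{4(1+2\kappa)\lambda}\Big(\frac{\mu\|q\|_{S'}}{40\sqrt D}-4\mu\Big)\le-r\|q\|_{S'}+\mu.$$
So $a'$ satisfies (5.1).

In a block flagged after step $k_0$, take $S'=b^2I$ and $\omega=4\beta+2\cdot10^{-8}\Delta^+$. Use (5.6) and (5.7) for $k<k_0$, the bound $V\le3$ for $k=k_0$, and (3.2) with $\Sigma\succeq b^2I$ for $k>k_0$. For every cut this gives
$$\ell(\tilde a)\le\frac3M+\rho+\frac{\sqrt2\lambda\Delta^+}{bM}\le2\beta+2\cdot10^{-8}\Delta^+.$$
Since $r\|q\|_{S'}\le\sqrt2\beta$, (5.1) holds here as well.

*The new gap.* Put $\gamma_k=\operatorname{Av}\bar t_k+\Psi(y_k)$, with the models and covariances of step $k$. By (3.4), $\gamma_k=\operatorname{Av}E\langle\xi,p\rangle$. We estimate the three parts of $\xi$ separately.

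The part $R^{1/2}G$ contributes at most $\mu D$, and the part $bG''$ at most $2\pi\beta$. For the remaining part, note that $p$ lies in the outer model $O^0$ of the old certificate. Therefore
$$E\langle S^{1/2}G',p\rangle\le\Phi(O^0,Y,S)-\langle\bar x_k,Y\rangle+\bar t_k.$$
Since $\bar x_k\in P$, the average of the right side is at most $\Gamma-F_*+\operatorname{Av}\bar t_k$. By Lemma 2 this is at most $\Gamma+\gamma_k$. Thus $\gamma_k\le\mu D+2\pi\beta+\kappa(\Gamma+\gamma_k)$, and so
$$\gamma_k\le\gamma:=2\mu D+4\pi\beta+2\kappa\Gamma.$$

Let $e=M^{-1}\sum_k(F_*+\Psi(y_k))$. By (5.8), $0\le e\le2W_1$. For the new certificate, the first bracket in (5.2) is at most
$$\frac{\gamma-e+2\kappa\Gamma}{1+2\kappa}+\operatorname{Av}\omega.$$
The second is at most $e+2\pi\beta$. This follows from the concavity of $s$ and the monotonicity of $\Phi$, together with Lemma 3(ii) in ordinary blocks, and with (3.1) and convexity in flagged blocks. Adding the two bounds and using (5.8),
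$$\Gamma'\le\gamma+2\kappa(\Gamma+2W_1)+2\pi\beta+\operatorname{Av}\omega\le3\mu D+0.04\,\Gamma+0.06\,W_1.$$
Now (5.4) completes the proof. ∎

COROLLARY 2A. $T_{\rm det}(d,\varepsilon)=O(d\,\varepsilon^{-1/2}\Lambda^3)$.

PROOF. Start with any $x\in P$ and with $t_i=2$, $Y_i=0$, $S_i=I$, $O_i=2B$. For $\mu=1/4$ this is a certificate of the required depth, with gap at most $4+2\sqrt D\le10\mu DL$.

Proposition 2 turns a gap of at most $10\mu DL$ into one of at most $5\mu DL$. The required depth decreases with $\mu$, so we may halve $\mu$ and repeat. After the application with $\mu=\mu_*$, the gap is at most $\varepsilon$.

Since $M=O(L^{3/4}\sqrt{D/\mu}+DL)$, the total number of rounds is
$$O\big(L^{7/4}\sqrt{D/\mu_*}+DL^3\big)=O(d\,\varepsilon^{-1/2}\Lambda^3).\qquad∎$$

This proves part (a) of the Theorem.

**6. The lower bound for deterministic methods.** The blocks will be arranged in layers. Each layer conceals a vector, its *key*, for about $d$ rounds, and these rounds cannot begin until the preceding key is known. Letters introduced in §§3–5 are now reused.

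Assume $d\ge C\Lambda^2$ with $C$ large, and put
$$m=\Big\lfloor\frac{d-1}3\Big\rfloor,\qquad J=\Big\lfloor\frac m4\Big\rfloor,\qquad n=\Big\lceil\frac{200d^2}{\varepsilon^3}\Big\rceil,\qquad r=\lceil\log_2n\rceil,$$
$$\theta=\sqrt{32(\log n)/m},\qquad\beta=2\theta+\theta^2\sqrt J.$$
Then $r=O(\Lambda)$ and $\beta=O(\Lambda/\sqrt d)$, so we may assume $\beta\le1/4$.

LEMMA 5. *There are unit vectors $w_1,\dots,w_n\in R^m$ such that*

(i) *$|\langle w_a,w_b\rangle|\le\theta$ whenever $a\ne b$;*

(ii) *for each $u\in R^m$, fewer than $m$ indices $a$ satisfy $\langle w_a,u\rangle>\theta|u|$.*

PROOF. Take independent random coordinates $\pm m^{-1/2}$. By Hoeffding's inequality, (i) fails with probability at most $n^2e^{-m\theta^2/2}=n^{-14}$.

If (ii) fails, some $m$ of the vectors have a sum of norm greater than $\theta m$. That sum has inner product greater than $\theta m/2$ with some point of a fixed $\frac12$-net of the sphere, which can be taken to have at most $5^m$ points. The probability of this is at most $(5n)^me^{-\theta^2m^2/8}\le n^{-2m}$. ∎

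We now describe the coupling. Let $K\ge1$, and let $\sigma$ be $1$ or a prime, with $K\sigma\le1/\varepsilon$. There are $K$ layers of $\sigma^2$ blocks each, so $N=K\sigma^2$. Every index $a\le n$ is assigned a *pattern* of $\sigma$ positions in a layer.

If $\sigma=1$ there is only one pattern, and we put $\omega=1$. If $\sigma$ is prime, identify the positions with $\mathbb F_\sigma^2$. Use as patterns the graphs of $n$ distinct polynomials of degree less than $r$, and put $\omega=r/\sigma$. In either case, the patterns of distinct indices share at most a fraction $\omega$ of their positions.

The variable of a block is
$$(\tau,u,v,z)\in R\times R^m\times R^m\times R^m,$$
with any remaining coordinates fixed at zero. Fix an index $a_0$. Each sequence $(b_0,\dots,b_K)$ with $b_0=a_0$ defines a *vertex*. In layer $k$, the blocks in the pattern of $b_{k-1}$ have
$$(\tau,u,v)=(1,w_{b_{k-1}},w_{b_k}),$$
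and the other blocks have $(\tau,u,v)=0$.

Let $P_0$ consist of the points whose $(\tau,u,v)$-part lies in the convex hull of the vertices and which have $|z|\le1$ in every block. Each block has norm at most $2$ on $P_0$, so $P_0/2$ is an admissible coupling set.

In $KJ$ rounds a method makes $Q=NKJ\le d/\varepsilon^2$ queries. Divide these rounds into $K$ *phases* of length $J$. Call an index $a$ *unseen* at a given time if all queries so far, in all blocks, satisfy
$$\langle w_a,u\rangle\le\theta|u|,\qquad-\langle w_a,v\rangle\le\theta|v|.\tag{6.1}$$
By Lemma 5(ii), at most $2mQ\le n/(100K)$ indices ever cease to be unseen.

PROPOSITION 3. *Suppose $d\ge C\Lambda^2$, $24K\beta\omega\le1$ and $16K\sigma\sqrt d\,\varepsilon<1$. Then no deterministic method attains accuracy $\varepsilon$ on $P_0/2$ in $KJ$ rounds.*

PROOF. We work on $P_0$ and rescale at the end.

*The answers.* Each block keeps a list of convex *pieces*, initially just the function $0$. On receiving a query, we may add a piece. We then report the value and a subgradient of the maximum of the current list. The function of the block is the maximum of its final list.

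At the start of phase $k$, an index $a_{k-1}$ has been chosen. The blocks of layer $k$ in its pattern are called *active*. Pieces are added as follows.

1. When a block in a layer beyond $k$ is queried, let $\hat z$ be the direction of the $z$-component of the query, or $0$ if that component vanishes. Add the *wall*
$$\theta|u|+\theta|v|-\beta\tau+\theta\sqrt J\,\langle\hat z,z\rangle.$$

2. At the $j$th query of the phase in an active block of layer $k$, choose a unit vector $g_j$ for that block. It is to be orthogonal to $g_1,\dots,g_{j-1}$ and to the $z$-components of the block's first $j$ queries in this phase. Add the *delay*
$$\langle w_{a_{k-1}},u\rangle+\theta|v|-\beta\tau-\sqrt J\,\langle g_j,z\rangle.$$

3. At the end of the phase, choose an unseen index $a_k$. To every active block of layer $k$, add the *link*
$$\langle w_{a_{k-1}},u\rangle-(1-\beta)\langle w_{a_k},v\rangle-\beta\tau.$$

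The last index $a_K$ is chosen after the method gives its output. Fix a representation of the output as a convex combination of vertices. At least two indices are unseen, so we can arrange that the vertices with $b_K=a_K$ have total weight at most $1/2$.

*Choice of the $g_j$.* We claim that the choices can be made so that, for every wall direction $\hat z$ of every active block,
$$|\langle g_j,\hat z\rangle|\le\theta\quad(j\le J),\qquad\langle z^*,\hat z\rangle\le\theta,\quad\text{where }z^*=J^{-1/2}\sum_jg_j.\tag{6.2}$$
Choose each $g_j$ uniformly on the unit sphere of the permitted subspace, which has dimension at least $m/2$. The wall directions of the block are fixed before its phase begins. Given the past,
$$E\exp(\alpha\langle g_j,\hat z\rangle)\le\exp(\alpha^2/m)\qquad(\alpha\in R).$$
By iteration the same bound holds for $\langle z^*,\hat z\rangle$. Each inequality in (6.2) therefore fails with probability at most $2e^{-m\theta^2/4}=2n^{-8}$. There are at most $Q(J+1)\le n$ of them. So some outcome satisfies them all, and we fix it.

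*Consistency.* The answers are valid for the final functions provided no later piece exceeds a reported value at an earlier query.

At a query that produced a wall, the reported value is at least
$$\theta|u|+\theta|v|-\beta\tau+\theta\sqrt J\,|z|.$$
No wall exceeds this. By (6.1) and (6.2), neither does any delay or link.

At a query that produced a delay, the reported value is at least
$$\langle w_{a_{k-1}},u\rangle+\theta|v|-\beta\tau.$$
Later delays take exactly this value, by orthogonality. The link takes at most this value, by (6.1). After any other query, no piece is ever added to the block.

*The optimal value.* Take the vertex $(a_0,\dots,a_K)$, with $z=z^*$ in active blocks and $z=0$ elsewhere. In inactive blocks all pieces vanish. In active blocks the walls are at most $2\theta-\beta+\theta^2\sqrt J=0$, the delays equal $\theta-\beta<0$, and the link vanishes. The optimal value is therefore $0$.

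*The value of the output.* Evaluate the link of layer $k$ at a vertex $(b_0,\dots,b_K)$, using Lemma 5(i).

If $b_{k-1}=a_{k-1}$, its value in each active block is $0$ when $b_k=a_k$, and at least $1-2\beta$ otherwise. If $b_{k-1}\ne a_{k-1}$, it is nonzero in at most a fraction $\min\{1,\omega\}$ of the active blocks. There it is at least $-1-\theta\ge-(1-2\beta)-3\beta$ when $b_k=a_k$, and at least $-2\beta$ otherwise.

In every case, its average over the active blocks of the layer is at least
$$(1-2\beta)\big(\mathbf 1[b_{k-1}=a_{k-1}]-\mathbf 1[b_k=a_k]\big)-3\beta\omega.\tag{6.3}$$
Sum over $k$ and use the linearity of the links. At the output, these averages have sum at least
$$\tfrac12(1-2\beta)-3K\beta\omega\ge\tfrac18.$$
All the functions are nonnegative, and each layer has $\sigma$ active blocks. So the output has objective value at least $\sigma/(8N)=1/(8K\sigma)$.

Every piece is $\sqrt d$-Lipschitz. Replacing each function $f$ by $f(2\,\cdot)/(2\sqrt d)$ gives an admissible problem on $P_0/2$. The error on it is at least $1/(16K\sigma\sqrt d)>\varepsilon$. ∎

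COROLLARY 3A. *Let $d\ge C$, $N\le c\sqrt d/\log d$ and $\varepsilon=1/(17N\sqrt d)$. There is a coupling of $N$ blocks, given by constraints on single blocks and equations between consecutive blocks, for which every deterministic method needs at least $cNd$ rounds.*

PROOF. Take $\sigma=1$ and $K=N$. Here $\Lambda=O(\log d)$, so Proposition 3 applies. The only constraints involving more than one block are $u_{k+1}=v_k$. ∎

The center of gravity method, applied to $F$ as one function of $Nd$ variables, solves these problems in $O(Nd\log d)$ rounds. In this range, separability saves a deterministic method at most a logarithmic factor in the worst case.

COROLLARY 3B. *Part* (b) *of the Theorem holds.*

PROOF. For a small absolute constant $c_0$, put
$$K=\Big\lfloor c_0\min\Big\{\frac1{\varepsilon\sqrt d},\ \frac1{\Lambda\sqrt\varepsilon}\Big\}\Big\rfloor.$$
If $K=0$, the minimum in (b) is $O(\min\{\varepsilon^{-2},d\})$, and (2.1) suffices.

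Otherwise, Bertrand's postulate gives a prime $\sigma$ between $\max\{1,24K\beta r\}$ and four times that number. Then $24K\beta\omega\le1$ and
$$16K\sigma\sqrt d\le64K\sqrt d+CK^2\Lambda^2<1/\varepsilon.$$
By Proposition 3, more than $KJ\ge cKd$ rounds are needed. ∎

**7. Randomized methods.** The walls of §6 were built from the queries, which is not possible against a randomized method. A fixed wall can be used instead, at the cost of a larger $\sigma$. We keep the coupling and notation of §6, and put
$$A=4\theta\sqrt m+4=O(\sqrt\Lambda).$$

PROPOSITION 4. *Suppose $d\ge C\Lambda^2$, $16KA\omega\le1$ and $32K\sigma\sqrt d\,\varepsilon<1$. Then no randomized method attains accuracy $\varepsilon$ on $P_0/2$ in $KJ$ rounds with probability $2/3$.*

PROOF. Choose $a_1,\dots,a_K$ independently and uniformly, and define active blocks as before. Independently for each block, choose a uniformly random orthonormal basis $e_1,\dots,e_m$ and uniform signs $s_1,\dots,s_m$.

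Every block has the piece $0$ and the wall
$$A(\theta|u|-\tau)+\tau+\theta|v|+2\theta\sqrt m\,|z|.$$
An active block of layer $k$ also has the $m$ delays and the link
$$A(\langle w_{a_{k-1}},u\rangle-\tau)+\tau+\theta|v|-2\sqrt m\,s_j\langle e_j,z\rangle,$$
$$A(\langle w_{a_{k-1}},u\rangle-\tau)+\tau-\langle w_{a_k},v\rangle.$$
The oracle returns a fixed subgradient of the first maximal piece, in the order listed. All pieces are $2\sqrt d$-Lipschitz. They are nonpositive at the vertex $(a_0,\dots,a_K)$, with $z=m^{-1/2}\sum s_je_j$ in active blocks and $z=0$ elsewhere. So the optimal value is $0$.

Fix the random choices of the method. Consider a simulated run in which, during phase $k$, the links of layers $k,\dots,K$ and the delays of layers $k+1,\dots,K$ are omitted. We claim that with probability at least $9/10$ all of the following hold.

(i) *Each $a_k$ is unseen at the end of phase $k$.* The queries up to that time are independent of $a_k$. The total probability of failure is thus at most $1/100$.

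(ii) *Queries to layer $k$ before phase $k$ satisfy $|\langle e_j,z\rangle|\le\theta|z|$ for all $j$.* These queries are independent of the bases of that layer. The probability of failure is at most $2Qm\,e^{-m\theta^2/2}\le2n^{-15}$.

(iii) *Every query to an active block of layer $k$ during phase $k$ has $s_j\langle e_j,z\rangle\le0$ for some $j$.* We use the sign-revealing argument of [7]. Condition on the bases. At each query, inspect the block's unrevealed signs in decreasing order of $|\langle e_j,z\rangle|$, breaking ties by index, until one gives the required inequality. The revealed signs then determine the simulated answer. Each inspection succeeds with conditional probability at least $1/2$. So the $m$ signs are exhausted before $J$ successes with probability at most $e^{-m/8}$. The total probability of failure is at most $Ne^{-m/8}\le1/100$.

(iv) *In a fixed representation of the output, the vertices with $b_K=a_K$ have weight at most $1/2$.* The simulated output is independent of $a_K$, so this fails with probability at most $1/n$.

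This proves the claim. Under (i)–(iii), no omitted piece exceeds a reported value. Omitted pieces come last in the order, so the real run coincides with the simulated one.

As in (6.3), the average of the link over the active blocks of layer $k$, at a vertex, is at least
$$\tfrac12\big(\mathbf 1[b_{k-1}=a_{k-1}]-\mathbf 1[b_k=a_k]\big)-2A\omega.$$
By (iv), at the output these averages have sum at least $\frac14-2KA\omega\ge\frac18$. After the rescaling $f\mapsto f(2\,\cdot)/(4\sqrt d)$, the error is at least $1/(32K\sigma\sqrt d)>\varepsilon$. Averaging over the method's random choices, we find a fixed problem on which it fails with probability at least $9/10$. ∎

COROLLARY 4A. *Part* (c) *of the Theorem holds.*

PROOF. Put $K=\lfloor c_0/(\Lambda d^{1/4}\sqrt\varepsilon)\rfloor$ with $c_0$ small. If $K=0$, use (2.1). Otherwise take a prime $\sigma$ between $16KAr$ and $64KAr$. Then $16KA\omega\le1$ and
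$$32K\sigma\sqrt d\le CK^2\Lambda^{3/2}\sqrt d<1/\varepsilon.$$
Proposition 4 shows that more than $KJ\ge cKd$ rounds are needed. ∎

Thus randomization does not restore the single-block count of about $d$ rounds. Parts (a) and (c) still differ by a factor of up to $d^{1/4}$, apart from logarithms, and we have not determined the randomized complexity within that range.
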